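\documentclass[aps,pra,reprint,amsmath,amssymb,nofootinbib]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\arc}[1]{\lvert #1\rvert_{2\pi}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Beating a Random Guess at a Local Minimum of a Variational Quantum Algorithm Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A variational quantum algorithm (VQA) is trained by minimizing an expectation value over $n$ circuit angles. Koh, Mundo, Sakos, and Varvitsiotis recently proved that it is $\NP$-hard to come within $\ell_p$-distance less than $\pi/2$ of a local minimizer. We determine the optimal radius in this statement, including its leading constant. Let $\rho_p=\pi/(p+1)^{1/p}$ and $\rho_\infty=\pi$. For every $p\in[1,\infty]$ and $\varepsilon>0$, it is strongly $\NP$-hard to come within $(\rho_p-\varepsilon)n^{1/p}$ of a local minimizer, whereas uniformly random angles come within $(\rho_p+\varepsilon)n^{1/p}$ with overwhelming probability. Our instances need no shared parameters. They apply one independent rotation to each qubit of a line and measure a two-local observable of constant range with bounded integer coefficients. It is even hard to output, with inverse-polynomial probability, angles whose errors relative to some local minimizer are noticeably nonuniform on the circle. The proofs rest on a construction of trigonometric polynomials of degree two whose local minimizers all display a prescribed encoding of an $\NP$ witness.
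\end{abstract}

\maketitle

\section{Introduction}

Variational quantum algorithms (VQAs) divide a computation between a quantum device, which prepares a parameterized state, and a classical optimizer, which adjusts the parameters \cite{cerezo}. They have been proposed for estimating ground-state energies \cite{peruzzo}, for combinatorial optimization \cite{farhi}, and for many other tasks. In each case the optimizer faces an objective $F(\theta)=\langle 0|U(\theta)^\dagger HU(\theta)|0\rangle$, given by a circuit $U(\theta)$ with $n$ angles and an observable $H$. Estimating the gradient of $F$ can already be expensive \cite{mcclean}. Even when $F$ is easy to evaluate, finding its global minimum is $\NP$-hard \cite{bittel}.

Koh, Mundo, Sakos, and Varvitsiotis \cite{koh} showed that settling for a local minimum does not remove this obstacle. Building on work of Ahmadi and Zhang on quadratic programs \cite{az}, they proved that it is strongly $\NP$-hard to find a point at $\ell_p$-distance less than $\pi/2$ from a local minimizer. The largest radius we know of is reported by Senge \cite{senge}, who adds $k$ independent copies of the hard objective and obtains $(\pi/2)k^{1/p}$. Here $k$ is $n$ divided by the size of one copy, so this radius is $o(n^{1/p})$ for finite $p$ and remains $\pi/2$ for $p=\infty$.

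These results leave room for an algorithm that gets almost all of the angles almost right. They also have a built-in ceiling. Their objectives depend only on the cosines of the angles, so every local minimizer can be reflected into $[0,\pi]^n$, where it lies within $(\pi/2)n^{1/p}$ of the point $(\pi/2,\dots,\pi/2)$. Finally, the circuits of Ref.~\cite{koh} use each parameter twice, and the observable has dense couplings of growing strength. How close to a local minimizer can an efficient algorithm get, and does it help if the parameters are independent and the interactions have short range?

In this Letter, we show that in the worst case an efficient algorithm can do no better, to leading order, than ignore the instance and guess. A uniformly random point has distance about $\rho_pn^{1/p}$ from any given point of the torus, where
\begin{equation}
\rho_p=\frac{\pi}{(p+1)^{1/p}},\qquad \rho_\infty=\pi .
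\end{equation}
We prove that every smaller constant is $\NP$-hard to achieve. For example, the threshold is $\pi n/2$ in $\ell_1$, $\pi\sqrt{n/3}$ in $\ell_2$, and $\pi$ in $\ell_\infty$. This holds for a single layer of independent rotations on a line of qubits, with a two-local observable of constant range and bounded integer coefficients.

The main ingredient is a trigonometric polynomial whose local minimizers can be programmed. Separating the minimizers of yes-instances from those of no-instances certifies at most half the diameter of the torus, so we instead make every local minimizer of a yes-instance display a witness. We write a verifier as a program on seven registers and penalize its errors by a quadratic form. As in Refs.~\cite{az,koh}, homogeneity excludes unwanted local minimizers. Weakly coupled angles then read the output of the program, and they can point anywhere on the circle. The weak couplings are exponentially small, but we generate them exactly from bounded integer ones. Circuits have been encoded in quadratic penalties before \cite{fghs}, and Del Pia and Khajavirad \cite{dpk} proved that \emph{global} quadratic minimization over a box is strongly $\NP$-hard at treewidth two.

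To pass to VQAs with independent parameters, we replace the polynomial by a bilinear one, adapting Konno's treatment of convex quadratic maximization \cite{konno}. It remains to recover a witness from a very poor approximation. For this we carry over to the circle two ideas from the Hamming approximation of $\NP$ witnesses: the elimination of candidates by Sheldon and Young \cite{sy}, and the use of list decoding by Kumar and Sivakumar \cite{ks}.

\section{Main result}

We first fix notation. Our objectives are $2\pi$-periodic in each variable, and their local minimizers are taken over $\R^n$. Let $\arc{a}$ be the distance from $a\in\R$ to $2\pi\mathbb Z$, and let $d_p(\theta,\theta')$ be the $\ell_p$-norm of the vector with entries $\arc{\theta_i-\theta_i'}$. By periodicity, $\theta$ is within a given $\ell_p$-distance of some local minimizer exactly when it is within that $d_p$-distance of one. We set $n^{1/\infty}=1$. Algorithms output rational vectors, and $\NP$-hardness refers to deterministic polynomial-time Turing reductions.

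A \emph{chain instance} on $n$ qubits has the circuit
\begin{equation}
U(\theta)=\prod_{i=1}^n \mathrm e^{-\mathrm i\theta_iY_i/2}
\end{equation}
and an observable $H$ that is an integer combination of the operators $X_i$ and $Z_i$ and of products of two of them on distinct qubits. It has \emph{range} at most $r$ if $|i-j|\le r$ whenever qubits $i$ and $j$ are coupled. Since $\langle Z_i\rangle=\cos\theta_i$ and $\langle X_i\rangle=\sin\theta_i$ in the product state $U(\theta)|0^n\rangle$, the objective is easy to evaluate classically.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every fixed $p\in[1,\infty]$ and $\varepsilon\in(0,1)$, both of the following tasks are $\NP$-hard for chain instances of range at most $75$ with coefficients of magnitude at most $C$.
\begin{enumerate}
\item[(a)] Find $\theta\in[0,2\pi]^n$ within $\ell_p$-distance $(\rho_p-\varepsilon)n^{1/p}$ of some local minimizer.
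\item[(b)] Find $\theta\in[0,2\pi]^n$ within $\ell_p$-distance $(\pi-\varepsilon)n^{1/p}$ of some local minimizer that itself lies in $[0,2\pi]^n$.
\end{enumerate}
Both constants are optimal. On every instance, a uniformly random $\theta$ achieves radius $(\rho_p+\varepsilon)n^{1/p}$ in (a) with probability $1-\mathrm e^{-\Omega(n)}$, and $\theta=(\pi,\dots,\pi)$ achieves radius $\pi n^{1/p}$ in (b).
\end{theorem}

The hardness is strong because the coefficients are bounded. Part (b) covers the convention in which distances do not wrap around.

Our second theorem treats all norms at once and needs only one call to the training algorithm. Call a vector in $\R^n$ \emph{$\varepsilon$-equidistributed} if, for every arc $J$ of $\R/2\pi\mathbb Z$, the fraction of its entries that lie in $J$ differs from $|J|/2\pi$ by at most $\varepsilon$.

\begin{theorem}\label{thm:equi}
Fix $\varepsilon\in(0,1)$. A Boolean formula $\Phi$ can be mapped in polynomial time to a chain instance, with coefficients of magnitude at most $C$ and range bounded in terms of $\varepsilon$ alone, that has the following property. If $\Phi$ is satisfiable, then a satisfying assignment can be computed in polynomial time from any $\theta\in[0,2\pi]^n$ such that $\theta-\theta^\star$ fails to be $\varepsilon$-equidistributed for some local minimizer $\theta^\star$. This includes every $\theta$ with $d_p(\theta,\theta^\star)<(\rho_p-\pi\varepsilon)n^{1/p}$ for some $p\in[1,\infty]$.

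Hence no randomized polynomial-time algorithm finds such a $\theta$ with probability $1/\mathrm{poly}(n)$ on all these instances unless $\NP=\mathsf{RP}$, and no quantum one does unless $\NP\subseteq\mathsf{BQP}$.
\end{theorem}

Both theorems follow from a statement about Hermitian trigonometric polynomials of total Fourier degree at most two, that is, real quadratic polynomials in the quantities $\cos\theta_i$ and $\sin\theta_i$. The \emph{range} of such a polynomial is the largest $|i-j|$ for which $\theta_i$ and $\theta_j$ share a monomial. Its \emph{load} is the maximum over $i$ of the sum of the magnitudes of the coefficients of the monomials involving $\theta_i$.

A \emph{labeled verifier} consists of an integer $q\ge2$, written in unary, and a Boolean circuit $V$. On input $w\in\{0,1\}^\nu$, the circuit accepts or rejects, and it outputs $M\ge1$ labels $a_1(w),\dots,a_M(w)\in\{0,\dots,q-1\}$. We write $\alpha_j(w)=2\pi a_j(w)/q$.

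\begin{proposition}\label{prop:htp}
Fix a rational $\eta\in(0,1)$. From a labeled verifier one can construct in polynomial time a trigonometric polynomial $f$ of degree at most two in $m$ variables, and disjoint sets $I_1,\dots,I_M\subseteq\{1,\dots,m\}$ of equal size, such that:
\begin{enumerate}
\item The sets $I_j$ together contain at least $(1-\eta)m$ indices.
\item The coefficients of $f$ are integers, and its load is at most an absolute constant. Its range is $O(1/\eta)$, and is at most $37$ if $M=1$.
\item If $V$ accepts some input, then for every local minimizer $\theta^\star$ of $f$ there is an accepted $w$ with
\begin{equation}\label{eq:display}
\arc{\theta_i^\star-\alpha_j(w)}\le\eta\quad\text{for all $j$ and $i\in I_j$}.
\end{equation}
\end{enumerate}
\end{proposition}

We prove the proposition through three lemmas. The first rewrites the verifier so that it uses a constant amount of real-valued memory.

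A \emph{program} acts on seven registers for $T\ge1$ steps. Register $1$ always holds $1$, and the others start at $0$. Each step is of one of three kinds. An \emph{idle} step does nothing. An \emph{averaging} step overwrites one register with the mean of two operands, each of which is a register or the constant $0$. A \emph{guess} overwrites registers $2$ and $3$ with either $(1,0)$ or $(0,1)$. A choice of all guesses determines a \emph{run} $z\in[0,1]^{7(T+1)}$, where $z_{t,i}$ is the content of register $i$ after $t$ steps. The run \emph{accepts} if $z_{T,4}=z_{T,5}$. We write $v(a)=(\cos a,\sin a)$.

\begin{lemma}\label{lem:program}
From a labeled verifier one can construct in polynomial time a program, a polynomially bounded integer $h\ge1$, and times $t_1<\dots<t_M$ such that:
\begin{enumerate}
\item Every rejecting run has $|z_{T,4}-z_{T,5}|\ge2^{-h}$.
\item If $V$ accepts some input, then some run accepts.
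\item For every accepting run $z$ there is an accepted $w$ such that, for all $j$,
\begin{equation}\label{eq:output}
\norm{(1-2z_{t_j,6},\,1-2z_{t_j,7})-v(\alpha_j(w))}_2\le\eta/4 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Add lookup tables to $V$ so that for each $j$ it outputs two binary fractions in $[0,1)$, within $\eta/12$ of $(1-\cos\alpha_j)/2$ and $(1-\sin\alpha_j)/2$ respectively. Write the circuit with NAND gates, giving each output digit its own wire. Bits satisfy $b_k=\mathrm{NAND}(b_i,b_j)$ exactly when $b_i+b_j+2b_k+b'=3$ for some bit $b'$. Take this equation for each gate, with a fresh bit $b'$, and one more equation setting the acceptance wire to $1$. On Boolean values both sides of each equation lie in $\{0,\dots,5\}$. As in the classical reduction to \textsc{Subset Sum} \cite{karp}, weighting the equations by distinct powers of $6$ and adding them therefore gives one equivalent equation
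\begin{equation}\label{eq:subset}
\sum_{i=1}^Nc_ib_i=c_0,\qquad b\in\{0,1\}^N,
\end{equation}
with integers $0\le c_i<2^B$ and polynomially bounded $N$ and $B$. Number the bits so that the digits of the $2M$ fractions come first, pair after pair and fraction after fraction, each fraction starting from its least significant digit.

A program can multiply the content $u$ of register $1$ or $2$ by a binary fraction $0.d_1\cdots d_k$. It clears register $4$ and then, for $l=k,\dots,1$, replaces register $4$ by its mean with $d_lu$.

For $i=1,\dots,N$, our program guesses $b_i$ into register $2$, computes $2^{-i-B}c_ib_i$ in register $4$, and replaces register $5$ by the mean of registers $4$ and $5$. If $b_i$ is a digit of the first or second fraction of a pair, the program also replaces register $6$ or $7$, respectively, by its mean with $b_i$. That register is cleared just before each new fraction is read into it. Let $t_j$ be the time at which the $j$th pair is complete, so that registers $6$ and $7$ then hold this pair.

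After the loop, register $5$ holds $2^{-h}\sum_ic_ib_i$, where $h=N+B+1$. The program ends by computing $2^{-h}c_0$ in register $4$. A run thus accepts exactly when Eq.~\eqref{eq:subset} holds, and otherwise the two registers differ by at least $2^{-h}$. Equation~\eqref{eq:output} follows from $\sqrt2\,\eta/6\le\eta/4$.
\end{proof}

Inserting idle steps, and shifting the times $t_j$ accordingly, preserves these properties with the same $h$.

Next we turn the program into an objective. Introduce variables $x_{t,i}\in[0,1]$ and the following linear forms:
\begin{itemize}
\item $x_{0,i}$ for $i=2,\dots,7$, and $x_{T,4}-x_{T,5}$;
\item $x_{t,i}-x_{t-1,i}$ if step $t$ does not overwrite register $i$;
\item $2x_{t,i}-x_{t-1,i'}-x_{t-1,i''}$ if step $t$ averages registers $i'$ and $i''$ into $i$, with zero operands omitted;
\item $x_{t,2}+x_{t,3}-x_{t-1,1}$ if step $t$ is a guess.
\end{itemize}
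Let $P(x)$ be the sum of the squares of these forms, plus the sum of $x_{t,2}x_{t,3}$ over all guesses $t$. This is a homogeneous quadratic. Each of its terms is nonnegative on the box and vanishes on accepting runs. Put $v_0=(1,0)$ and
\begin{equation}
g_j(x)=(-2x_{t_j,6},\;x_{t_j,1}-2x_{t_j,7}).
\end{equation}
The map $g_j$ is linear, $\norm{g_j(x)}_2\le4\norm{x}_\infty$ for all real $x$, and for a run $z$ the vector $v_0+g_j(z)$ is the first vector in Eq.~\eqref{eq:output}. For $\phi\in\R^M$ define
\begin{align}\label{eq:Q}
Q(x,\phi)={}&P(x)-\delta x_{0,1}^2\nonumber\\
&+\gamma\sum_{j=1}^M\bigl\langle v_0-v(\phi_j),\,v_0+g_j(x)\bigr\rangle .
\end{align}

\begin{lemma}\label{lem:landscape}
Suppose that $V$ accepts some input and that $\delta,\gamma>0$ satisfy
\begin{equation}\label{eq:small}
\kappa:=6T\sqrt\delta\le\frac{2^{-h}\eta}{32},\qquad\gamma\le\frac{\delta}{128M}.
\end{equation}
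Let $(x,\phi)$ be a local minimizer of $Q$ over $[0,1]^{7(T+1)}\times\R^M$. Then $\norm{x-z}_\infty\le2\kappa$ for an accepting run $z$, and there is an accepted $w$ with $\arc{\phi_j-\alpha_j(w)}\le\eta$ for all $j$.
\end{lemma}

\begin{proof}
Write $s=x_{0,1}$ and $\mu=\norm{x}_\infty$, and let $\partial_d$ be the derivative with respect to $x$ in a direction $d$. Each $\phi_j$ locally maximizes $\langle v(\phi_j),v_0+g_j(x)\rangle$. So either $v_0+g_j(x)=0$, or $v(\phi_j)$ is the unit vector closest to $v_0+g_j(x)$. In both cases $\norm{v_0-v(\phi_j)}_2\le2\norm{g_j(x)}_2\le8\mu$. The last term of Eq.~\eqref{eq:Q} therefore contributes to $\partial_dQ$ at most
\begin{equation}\label{eq:back}
32\gamma M\mu\norm{d}_\infty\le\tfrac14\delta\mu\norm{d}_\infty
\end{equation}
in absolute value.

\emph{Step 1: $x\ne0$.} If $x=0$, then $v(\phi_j)=v_0$ for all $j$. For an accepting run $z$ and $0<\lambda\le1$ we then have $Q(\lambda z,\phi)=-\delta\lambda^2<0=Q(0,\phi)$, which contradicts local minimality.

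\emph{Step 2: $x$ is close to a multiple of an accepting run.} The direction $-x$ is feasible, so
\begin{equation}
0\ge\partial_xQ\ge2P(x)-2\delta s^2-\tfrac14\delta\mu^2 .
\end{equation}
Hence $P(x)\le\sigma^2$ for $\sigma=2\sqrt\delta\,\mu$. Every linear form then has magnitude at most $\sigma$, and at every guess $\min\{x_{t,2},x_{t,3}\}\le\sigma$.

Let $z$ be the run that guesses $(1,0)$ at step $t$ if $x_{t,2}\ge x_{t,3}$, and $(0,1)$ otherwise. Put $E_t=\max_i|x_{t,i}-sz_{t,i}|$, so that $E_0\le\sigma$. A register that is copied or averaged at step $t$ has error at most $E_{t-1}+\sigma$. At a guess, the smaller entry is within $\sigma$ of $0$. The larger one is within $2\sigma$ of $x_{t-1,1}$, and hence within $E_{t-1}+2\sigma$ of $s$. Thus $E_t\le(2t+1)\sigma$, which gives
\begin{equation}\label{eq:near}
\norm{x-sz}_\infty\le3T\sigma=\kappa\mu,\qquad s\ge(1-\kappa)\mu .
\end{equation}
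It follows that $s|z_{T,4}-z_{T,5}|\le\sigma+2\kappa\mu\le4\kappa s$. Since $s>0$ and $4\kappa<2^{-h}$, the run $z$ accepts.

\emph{Step 3: $\mu=1$.} Suppose $\mu<1$, and let $d=\frac32sz-x$. For small $\lambda>0$ the point $x+\lambda d=(1-\lambda)x+\frac32\lambda sz$ lies in the box, so $d$ is feasible. By Eq.~\eqref{eq:near}, $\norm{d}_\infty\le s/2+\kappa\mu\le\mu$. All the linear forms vanish at $z$, so
\begin{equation}
\partial_zP(x)=\sum_{\text{guesses }t}\min\{x_{t,2},x_{t,3}\}.
\end{equation}
At each guess the larger entry is at least $s-\kappa\mu\ge\frac34s$. Therefore
\begin{equation}
\tfrac32s\,\partial_zP(x)\le2\sum_{\text{guesses }t}x_{t,2}x_{t,3}\le2P(x)=\partial_xP(x),
\end{equation}
that is, $\partial_dP\le0$. As $d_{0,1}=s/2$, Eq.~\eqref{eq:back} yields $\partial_dQ\le-\delta s^2+\frac14\delta\mu^2<0$, a contradiction.

\emph{Step 4: the angles.} With $\mu=1$, Eq.~\eqref{eq:near} gives $\norm{x-z}_\infty\le2\kappa$. Let $w$ be the input that Lemma~\ref{lem:program} associates with $z$. Then $v_0+g_j(x)$ is within $\eta/4+8\kappa\le\eta/2$ of $v(\alpha_j(w))$. In particular it is nonzero, and its direction $\phi_j$ differs from $\alpha_j(w)$ by at most $\arcsin(\eta/2)\le\eta$ modulo $2\pi$.
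\end{proof}

The weights $\delta$ and $\gamma$ are exponentially small. The last lemma produces such weights, with no error term, from a path of variables with bounded integer couplings.

\begin{lemma}\label{lem:weak}
For $L\ge1$, $u,u'\in[-1,1]$, and $y\in\R^L$, let
\begin{align}
G_L(u,u',y)={}&3(2y_1-u)^2+4\sum_{k=2}^L(2y_k-y_{k-1})^2\nonumber\\
&-12y_Lu'+3u'^2 .
\end{align}
Then $G_L$ is strictly convex in $y$. Its minimum over $y$ is $-12\cdot2^{-L}uu'$, attained at $y_k=2^{-k}u+2^{k-L-1}u'\in[-1,1]$.
\end{lemma}

\begin{proof}
Put $\xi_k=y_k-2^{-k}u$. Then $G_L+12\cdot2^{-L}uu'$ equals
\begin{equation}
12\xi_1^2+4\sum_{k=2}^L(2\xi_k-\xi_{k-1})^2-12\xi_Lu'+3u'^2 .
\end{equation}
Substitute $(2\xi_k-\xi_{k-1})^2=(2\xi_{k-1}-\xi_k)^2+3\xi_k^2-3\xi_{k-1}^2$. The sum telescopes, and the expression becomes
\begin{equation}
4\sum_{k=2}^L(2\xi_{k-1}-\xi_k)^2+3(2\xi_L-u')^2 .
\end{equation}
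This is strictly convex in $\xi$ and vanishes at $\xi_k=2^{k-L-1}u'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:htp}]
\emph{Construction.} Let the program of Lemma~\ref{lem:program} have $T_0$ steps. Insert $\Lambda$ idle steps after each time $t_j$, so that $T=T_0+M\Lambda$. Let $L_1$ be the least positive integer for which $\delta=12\cdot2^{-L_1}$ satisfies the first condition in Eq.~\eqref{eq:small}. Put $L_2=L_1+\lceil\log_2(128M)\rceil$ and $\gamma=12\cdot2^{-L_2}$. Since $L_2=O(h+\log(TM/\eta))$, we can choose a polynomially bounded $\Lambda$ with $\Lambda\ge\max\{T_0+1,L_2\}$.

The difference $Q-P$ is a sum of $4M+1$ terms of the form $-12\cdot2^{-L}uu'$ with $u,u'\in[-1,1]$. One has $L=L_1$ and $u=u'=x_{0,1}$. For each $j$ there are four with $L=L_2$, whose pairs $(u,u')$ are
\begin{equation}
\begin{gathered}
(-1,\,1-2x_{t_j,6}),\qquad(\cos\phi_j,\,1-2x_{t_j,6}),\\
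(\sin\phi_j,\,x_{t_j,1}-x_{t_j,7}),\qquad(\sin\phi_j,\,-x_{t_j,7}).
\end{gathered}
\end{equation}
Replace each term by $G_L(u,u',y)$, with its own path of variables $y\in[-1,1]^L$. Call the result $\widetilde Q(x,\phi,y)$.

Let $D=\lceil36/\eta\rceil$. For each $j$, introduce a \emph{tail} of angles $\psi_{j,1},\dots,\psi_{j,D\Lambda}$, and write $\psi_{j,0}=\phi_j$. Define
\begin{equation}\label{eq:f}
f=4\widetilde Q(x,\phi,y)-\sum_{j=1}^M\sum_{k=1}^{D\Lambda}\cos(\psi_{j,k}-\psi_{j,k-1}),
\end{equation}
where each coordinate of $x$ is replaced by $(1-\cos\theta)/2$ and each coordinate of $y$ by $\cos\theta$, using a separate angle $\theta$ for every coordinate. Let $I_j$ index the $j$th tail. The polynomial $f$ has degree at most two and integer coefficients. Each variable occurs in a bounded number of squares and products, each of bounded size, so the load is bounded by an absolute constant.

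\emph{Layout.} We distribute the variables into layers. Put $x_{t,i}$ in layer $t$ and $\phi_j$ in layer $t_j$. Each path $y$ is attached at both ends to a single layer $t\in\{0,t_1,\dots,t_M\}$. Fold it by putting $y_k$ in layer $t+\min\{k,L+1-k\}$. Because $L\le\Lambda$, the paths stay within layers $0,\dots,T$, and paths belonging to different $j$ use different layers. So far each layer holds at most $7+1+8+2=18$ variables. Their total number is at most $18(T+1)\le36M\Lambda\le\eta MD\Lambda$, which proves item~1.

Place the $j$th tail in order in layers $t_j+1,\dots,t_j+\Lambda$, with $D$ angles per layer. If $M=1$, place only one tail angle per layer instead, adding layers as needed. Every monomial now involves variables from one layer or from two adjacent layers. Numbering the variables layer by layer gives range less than $2(18+D)$, and at most $37$ if $M=1$. This proves item~2.

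\emph{Local minimizers.} Consider a local minimizer of $f$. The differences $\psi_{j,k}-\psi_{j,k-1}$ and the angles outside the tails form a linear coordinate system in which Eq.~\eqref{eq:f} separates. Hence $\psi_{j,k}=\phi_j$ modulo $2\pi$, and the angles outside the tails locally minimize the first term. The maps $\theta\mapsto(1-\cos\theta)/2$ and $\theta\mapsto\cos\theta$ send neighborhoods in $\R$ to relative neighborhoods in $[0,1]$ and $[-1,1]$. As in Ref.~\cite[Lemma~4]{koh}, the corresponding point $(x,\phi,y)$ is therefore a local minimizer of $\widetilde Q$ under the box constraints.

By strict convexity, $y$ is the minimizer $y(x,\phi)$ given by Lemma~\ref{lem:weak}. The map $y(\cdot,\cdot)$ is continuous and takes feasible values. For feasible $(x',\phi')$ near $(x,\phi)$, we thus have
\begin{align}
Q(x',\phi')&=\widetilde Q\bigl(x',\phi',y(x',\phi')\bigr)\nonumber\\
&\ge\widetilde Q(x,\phi,y)=Q(x,\phi).
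\end{align}
So $(x,\phi)$ is a local minimizer of $Q$, and Lemma~\ref{lem:landscape} gives item~3.
\end{proof}

\section{Reduction to VQA training}

The objective of a chain instance is affine in each vector $v(\theta_i)$, so it cannot contain a monomial such as $\cos^2\theta_i$. We use two qubits for each variable of $f$, with a coupling that forces their angles to agree at every local minimizer.

Write $f(\theta)=c+b^\tp\mathbf v+\mathbf v^\tp A\mathbf v$, where $A$ is symmetric and $\mathbf v=(v(\theta_1),\dots,v(\theta_m))\in\R^{2m}$. Define $\mathbf v'$ from $\theta'\in\R^m$ in the same way.

\begin{lemma}\label{lem:untie}
Let $K$ exceed the largest eigenvalue of $A$, and let
\begin{equation}\label{eq:F}
F(\theta,\theta')=b^\tp(\mathbf v+\mathbf v')+2\mathbf v^\tp(A-KI)\mathbf v' .
\end{equation}
If $(\theta,\theta')$ is a local minimizer of $F$, then $\theta'=\theta$ modulo $2\pi$, and $\theta$ is a local minimizer of $f$.
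\end{lemma}

\begin{proof}
For fixed $\theta'$, the function $F$ is a constant plus a sum of sinusoids in the separate variables $\theta_i$. Every local minimizer of such a function is global, so $F(\theta,\theta')\le F(\theta',\theta')$. In the same way, $F(\theta,\theta')\le F(\theta,\theta)$. Hence
\begin{align}
0&\le F(\theta,\theta)+F(\theta',\theta')-2F(\theta,\theta')\nonumber\\
&=2(\mathbf v-\mathbf v')^\tp(A-KI)(\mathbf v-\mathbf v').
\end{align}
As $A-KI$ is negative definite, $\mathbf v=\mathbf v'$. The second claim follows by restricting $F$ to the diagonal, where $F(\theta,\theta)=2f(\theta)-2c-2Km$.
\end{proof}

For the polynomial of Proposition~\ref{prop:htp}, the entries of $b$ and $2A$ are bounded integers and $A$ has bounded absolute row sums. We may thus take $K$ to be an absolute integer constant. Form $H$ from Eq.~\eqref{eq:F} by replacing $v(\theta_i)$ with $(Z_{2i-1},X_{2i-1})$ and $v(\theta_i')$ with $(Z_{2i},X_{2i})$. Every product couples an odd qubit to an even one, so its expectation value factorizes. We obtain a chain instance on $n=2m$ qubits with objective $F$ and coefficients bounded by an absolute constant $C$. If $f$ has range $r$, this instance has range at most $2r+1$, which is at most $75$ when $M=1$.

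We call it the \emph{instance of $V$}. From now on $\theta$ denotes all $n$ angles, and $I_j$ contains both qubits of each of its former variables. By Lemma~\ref{lem:untie}, items~1 and~3 of Proposition~\ref{prop:htp} hold for $F$, with $n$ in place of $m$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\varepsilon$ is rational. Let $\Phi$ be a Boolean formula in $\nu$ variables. We use an algorithm for either task to find a satisfying assignment if one exists.

(a) Put $\eta=\varepsilon/8$ and $q_0=\lceil\pi/\eta\rceil$. We maintain a list of distinct binary strings of a common length. If $\Phi$ is satisfiable, one of them will always be a prefix of a satisfying assignment. Start with the empty string. In each of $\nu$ rounds, replace every string by its two one-bit extensions, and then delete strings one at a time until fewer than $q_0$ remain. Finally, test the surviving assignments. There are at most $\nu q_0$ deletions, so it suffices to show how to make one safely.

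Suppose the list is $u_0,\dots,u_{q-1}$, with $q\ge q_0$. Let $V$ accept $w$ if $w$ satisfies $\Phi$ and begins with some $u_a$, and let its only label be this $a$. Run the assumed algorithm on the instance of $V$ to obtain $\theta$. With $I=I_1$, define
\begin{equation}
\Delta(\alpha)=|I|^{-1/p}\,\bigl\lVert(\arc{\theta_i-\alpha})_{i\in I}\bigr\rVert_p .
\end{equation}
For $p<\infty$, the mean of $\Delta^p$ over the circle is $\pi^p/(p+1)=\rho_p^p$. For $p=\infty$, we have $\Delta(\theta_i+\pi)=\pi$ for $i\in I$. In both cases $\max_\alpha\Delta(\alpha)\ge\rho_p$. The function $\Delta$ is $1$-Lipschitz, and every angle is within $\pi/q\le\eta$ of a multiple of $2\pi/q$. By evaluating $\Delta$ at these multiples to the fixed accuracy $\eta/2$, we find $a$ with $\Delta(2\pi a/q)\ge\rho_p-2\eta$. We delete $u_a$.

To see that this is safe, suppose that $\Phi$ is satisfiable, so that $V$ accepts some input. Let $\theta^\star$ be a local minimizer with $d_p(\theta,\theta^\star)\le(\rho_p-\varepsilon)n^{1/p}$, and let $w$ be an accepted input as in Eq.~\eqref{eq:display}. If $w$ began with $u_a$, the triangle inequality would give
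\begin{align}
d_p(\theta,\theta^\star)&\ge(\rho_p-3\eta)|I|^{1/p}\nonumber\\
&\ge(\rho_p-3\eta)(1-\eta)n^{1/p}\nonumber\\
&>(\rho_p-\varepsilon)n^{1/p}.
\end{align}
So $w$ begins with a string that remains on the list.

(b) Put $\eta=\varepsilon/16$ and $q=\lfloor\pi/\eta\rfloor$, so that $2\eta\le2\pi/q\le3\eta$. Let $V$ accept the satisfying assignments, with the single label $1$ if $w_1=0$ and $q-1$ if $w_1=1$. Suppose that $\Phi$ is satisfiable. Let $\theta^\star\in[0,2\pi]^n$ be a local minimizer within the required distance of the output $\theta$, and let $w$ be as in Eq.~\eqref{eq:display}. The coordinates of $\theta^\star$ in $I=I_1$ all lie in $[\eta,4\eta]$ if $w_1=0$, and all lie in $[2\pi-4\eta,2\pi-\eta]$ if $w_1=1$. Hence
\begin{align}
|I|^{-1/p}\bigl\lVert(\theta_i-2\pi w_1)_{i\in I}\bigr\rVert_p&\le\frac{\pi-\varepsilon}{1-\eta}+4\eta\nonumber\\
&\le\pi-5\eta .
\end{align}
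With $1-w_1$ in place of $w_1$, the left side is at least $\pi+5\eta$ by the triangle inequality. We therefore learn the first bit of some satisfying assignment. Fixing this bit and repeating yields the whole assignment.

It remains to check optimality. Fix a global minimizer $\theta^\star\in[0,2\pi]^n$. The center of the cube is within $\pi n^{1/p}$ of it, and $d_\infty(\theta,\theta^\star)\le\pi$ for every $\theta$. For $p<\infty$ and uniformly random $\theta$, the quantities $(\arc{\theta_i-\theta_i^\star}/\pi)^p$ are independent, lie in $[0,1]$, and have mean $(\rho_p/\pi)^p$. Since $(\rho_p+\varepsilon)^p\ge\rho_p^p+\varepsilon^p$, Hoeffding's inequality shows that $d_p(\theta,\theta^\star)>(\rho_p+\varepsilon)n^{1/p}$ has probability at most $\exp[-2n(\varepsilon/\pi)^{2p}]$.
\end{proof}

For Theorem~\ref{thm:equi} we use two standard results. The Erd\H{o}s--Tur\'an inequality \cite[Ch.~1]{montgomery} states that, for every integer $k_0\ge1$, a vector $\zeta\in\R^n$ is $\varepsilon$-equidistributed whenever
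\begin{equation}\label{eq:ET}
\frac1{k_0+1}+3\sum_{k=1}^{k_0}\frac1k\Bigl|\frac1n\sum_{i=1}^n\mathrm e^{\mathrm ik\zeta_i}\Bigr|\le\varepsilon .
\end{equation}
The Guruswami--Sudan algorithm \cite{gs} takes $N$ distinct points of $\mathbb F_q^2$ and positive integers $\nu,\tau$ with $\tau^2>\nu N$. In time polynomial in $N$ and $q$, it lists all polynomials of degree at most $\nu$ whose graphs contain at least $\tau$ of the points.

\begin{proof}[Proof of Theorem~\ref{thm:equi}]
Again take $\varepsilon$ rational. Put
\begin{equation}
k_0=\Bigl\lceil\frac2\varepsilon\Bigr\rceil,\qquad\beta=\frac{\varepsilon}{6k_0},\qquad\eta=\frac{\beta}{2(k_0+1)} .
\end{equation}
Let $\Phi$ have $\nu$ variables, and let $q$ be the least prime larger than $1024\nu/\beta^4$. Note that $q>k_0$. Associate with an assignment $w$ the polynomial $W(u)=\sum_{l=1}^\nu w_lu^{l-1}$ over $\mathbb F_q$. Let $V$ accept the satisfying assignments, with the $M=q^2$ labels
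\begin{equation}
a_{u,t}(w)=t\,W(u),\qquad(u,t)\in\mathbb F_q^2 .
\end{equation}
We map $\Phi$ to the instance of $V$, which has range $O(1/\eta)$.

Suppose that $\Phi$ is satisfiable and that $\theta-\theta^\star$ is not $\varepsilon$-equidistributed, and let $w$ be as in Eq.~\eqref{eq:display}. By Eq.~\eqref{eq:ET}, there is $k\in\{1,\dots,k_0\}$ with $|n^{-1}\sum_i\mathrm e^{\mathrm ik(\theta_i-\theta_i^\star)}|\ge\beta$. The decoder tries every $k\le k_0$. For $u,a\in\mathbb F_q$ define
\begin{equation}
S(u,a)=\frac1q\sum_{t\in\mathbb F_q}\frac{\mathrm e^{-2\pi\mathrm ikta/q}}{|I_{u,t}|}\sum_{i\in I_{u,t}}\mathrm e^{\mathrm ik\theta_i}.
\end{equation}
Since $k$ is invertible modulo $q$, Parseval's identity gives $\sum_a|S(u,a)|^2\le1$ for every $u$.

Dropping the indices outside the sets $I_{u,t}$ changes $n^{-1}\sum_i\mathrm e^{\mathrm ik(\theta_i-\theta_i^\star)}$ by at most $\eta$. Replacing each remaining $\theta_i^\star$ by $\alpha_{u,t}(w)$ changes it by at most $k\eta$ more. The sets $I_{u,t}$ have a common size, which is at most $n/q^2$, so
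\begin{equation}
\Bigl|\frac1q\sum_uS(u,W(u))\Bigr|\ge\beta-(k+1)\eta\ge\frac\beta2 .
\end{equation}
As $|S|\le1$, at least $\beta q/4$ values of $u$ satisfy $|S(u,W(u))|\ge\beta/4$.

By evaluating $S$ to fixed accuracy, the decoder forms a set that contains every pair $(u,a)$ with $|S(u,a)|\ge\beta/4$ and no pair with $|S(u,a)|<\beta/8$. By the Parseval bound, this set has $N\le64q/\beta^2$ points. The graph of $W$ contains at least $\tau=\lceil\beta q/4\rceil$ of them, and $\tau^2>\nu N$ by the choice of $q$. So $W$ is on the Guruswami--Sudan list, and testing the listed coefficient vectors against $\Phi$ finds a satisfying assignment.

For the claim about distances, suppose that $\theta-\theta^\star$ is $\varepsilon$-equidistributed. For $\lambda\in(0,1)$, let $R(\lambda)$ be the $\lceil\lambda n\rceil$th smallest of the numbers $\arc{\theta_i-\theta_i^\star}$. The arc $[-R(\lambda),R(\lambda)]$ contains at least a fraction $\lambda$ of the errors, so $\pi\lambda\le R(\lambda)+\pi\varepsilon$. Taking $L^p(0,1)$ norms gives $\rho_p\le n^{-1/p}d_p(\theta,\theta^\star)+\pi\varepsilon$ for every $p\in[1,\infty]$.

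Finally, the decoder checks its answer. An algorithm with inverse-polynomial success probability can therefore be repeated polynomially many times to decide satisfiability with one-sided bounded error.
\end{proof}

Both theorems also hold for single-qubit rotations with shared parameters and a diagonal two-local observable, the setting of Ref.~\cite{koh}. Give each factor $\cos\theta_i$ or $\sin\theta_i$ of each monomial of $f$ its own qubit, prepared by $R_x(\theta_i)$ or $R_x(\theta_i-\pi/2)$, and replace the factor by $Z$ on that qubit. The objective is then $f$ itself, and the proofs above apply unchanged.

If the offsets $\pi/2$ are forbidden too, the objective depends only on cosines, and its local minimizers in $[0,2\pi]^n$ are the same whether or not the cube is imposed as a constraint. The optimal constant for this class is exactly $\pi/2$. The upper bound was noted in the Introduction. For hardness, let $V$ accept the satisfying assignments of $\Phi$, and omit $\phi$ and the last term of Eq.~\eqref{eq:Q}. The proof of Lemma~\ref{lem:landscape} still places $x$ within $2\kappa$ of an accepting run. Replace the tail by $\sum_k(x'_k-x'_{k-1})^2$, where $x_k'\in[0,1]$ and $x'_0$ is the variable into which $w_1$ is guessed. This strictly convex term is eliminated in the same way as the paths $y$, and it forces $x'_k=x'_0$. After the substitution $x'_k=(1-\cos\psi_k)/2$, every tail angle satisfies $\arc{\psi_k-\pi w_1}=O(\sqrt\eta)$. For small $\eta$, comparing the output with the two constant vectors $0$ and $\pi$, as in part (b), recovers $w_1$ from any point within $(\pi/2-\varepsilon)n^{1/p}$ of a local minimizer.

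\section{Concluding remarks}

We have determined, to leading order and in every $\ell_p$-norm, how closely an efficient algorithm can be guaranteed to approach a local minimizer of a VQA objective. The answer is the distance achieved by a random guess, even for independent rotations on a line with bounded short-range interactions.

Two neighboring problems are easy. First, a chain instance with a diagonal observable and polynomially bounded coefficients has a local minimizer that can be found exactly in polynomial time. Its objective is multilinear in $x_i=(1-\cos\theta_i)/2$, and it takes polynomially bounded integer values at the vertices of $[0,1]^n$. Improving flips of one or two coordinates therefore stop after polynomially many steps. Taking the final vertex as the origin, the objective is a constant plus $\sum_ia_ix_i+\sum_{i<j}a_{ij}x_ix_j$, where $a_i\ge0$, and $a_{ij}\ge0$ whenever $a_i=a_j=0$. Near the origin each negative term is dominated by a positive linear one. So, for one rotation per qubit and two-local observables, strong hardness needs either shared parameters or a nondiagonal observable, and either one suffices.

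Second, the minimum \emph{value} of a chain instance of constant range can be approximated to any inverse-polynomial error by discretizing the angles and applying dynamic programming \cite{sc}. Our theorems concern the location of exact local minimizers, and the instances involve exponentially small energy differences. They show that a point of nearly optimal energy can be easy to find while every local minimizer remains out of reach. We have not tried to minimize the range $75$, and we do not know whether the same threshold holds for nearest-neighbor observables.

\section*{Data Availability}
This work is theoretical and uses no data.

\end{document}
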